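# Optimal Problem-Dependent Rates Below the Threshold for Uniform Localized Convergence of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zeevi studied $d$-dimensional losses with sub-exponential gradient increments and a Polyak–Łojasiewicz population risk. They showed that empirical stationary points generalize at a rate set by the gradient noise at the optimum, provided that $n\gtrsim d\kappa^2$, where $\kappa$ is the condition number. We ask what can be learned from fewer samples. We determine the minimax sample complexity of this model up to absolute constants, except at accuracies doubly exponentially small in $d$.

Learning becomes possible at $n\asymp d\kappa\log\kappa$, through an estimator that penalizes an empirical moment of the per-sample gradients. Between the two thresholds the optimal rate still depends on the noise at the optimum, but it can exceed the usual rate by a factor $d\log(d\kappa^2/n)$. In the same range, every algorithm with black-box access to the losses needs exponentially many queries in the worst case. For convex losses this intermediate phase is absent.

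## 1 Introduction

### 1.1 Background

**Problem statement.** Let $z_1,\dots,z_n$ be i.i.d. with law $\mathbb P$ and empirical measure $\mathbb P_n$. The loss $\ell(\theta;z)$ is continuously differentiable, but not necessarily convex, on a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $\Delta$. The population risk $F(\theta)=\mathbb P\ell(\theta;z)$ has gradient $\mathbb P\nabla\ell(\theta;z)$ and minimizer $\theta^*$. The generalization error is $\mathcal E(\theta)=F(\theta)-F(\theta^*)$.

We work in the model of Xu and Zeevi [18, Section 5]. Write $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$.

**Assumption 1 (gradient increments).** For all $\theta_1,\theta_2\in\Theta$ and all unit vectors $u$,
$$\|\langle u,\nabla\ell(\theta_1;z)-\nabla\ell(\theta_2;z)\rangle\|_{\psi_1}\le\beta\|\theta_1-\theta_2\|.$$

**Assumption 2 (noise at the optimum).** The vector $\nabla\ell(\theta^*;z)$ has mean zero. Its covariance $Q$ satisfies $\operatorname{tr}Q\le\sigma^2$ and $\|Q\|_{\rm op}\le\nu^2$, where without loss of generality $\nu^2\le\sigma^2\le d\nu^2$.

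**Assumption 3 (curvature).** For all $\theta\in\Theta$,
$$\frac\mu2\|\theta-\theta^*\|^2\le\mathcal E(\theta)\le\frac{\|\nabla F(\theta)\|^2}{2\mu}.$$

The second inequality is the Polyak–Łojasiewicz (PL) condition. The first is used in [18] as a consequence of it (see [8]), and we state it explicitly. Put $\kappa=\beta/\mu\ge1$. The assumptions give
$$\mu\|\theta-\theta^*\|\le\|\nabla F(\theta)\|\le\beta\|\theta-\theta^*\|.\tag{1}$$

**The question.** Up to confidence and lower-order terms, [18] shows that approximate stationary points, and suitably initialized gradient descent, reach error $\varepsilon$ with
$$n\asymp d\kappa^2+\frac{\sigma^2}{\mu\varepsilon}\tag{2}$$
samples. It argues from the empirical Hessian in linear regression that (2) is essentially unimprovable. That argument is not a lower bound for all estimators, and we will see that linear regression is in fact easier.

In a separate part of [18], penalizing the empirical second moment of the *loss* gives rates that empirical risk minimization (ERM) cannot attain. This suggests penalizing the moments of the *gradient*. Can one learn below $d\kappa^2$ in this way, and what is the best rate there?

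### 1.2 Contributions and organization of the paper

Our main result is that the minimax sample complexity is
$$n^*(\varepsilon)\asymp d\kappa\log\kappa+\frac{\sigma^2}{\mu\varepsilon}+\frac{d\nu^2}{\mu\varepsilon}\log\Big(1+\frac{\kappa^2\mu\varepsilon}{\nu^2}\Big).\tag{3}$$
The precise statement is Corollary 1. The bound $\log(1+t)\le t$ recovers (2), which can be too large by a factor $\kappa/\log\kappa$. When $\|\theta^*\|\le R$, there are three phases.

| Sample size | Minimax error | Black-box algorithms |
|---|---|---|
| $n\ll d\kappa\log\kappa$ | $\gtrsim\mu R^2$, even if $\sigma=0$ | all fail |
| $d\kappa\log\kappa\ll n\ll d\kappa^2$ | $\dfrac{\sigma^2+\nu^2d\log(d\kappa^2/n)}{\mu n}$ | need $e^{\Omega(d\log(d\kappa^2/n))}$ queries |
| $n\gg d\kappa^2$ | $\dfrac{\sigma^2}{\mu n}$ | gradient descent [18] |

The last two rates apply when they are below $\mu R^2$. The contributions are as follows.

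(1) Section 2 gives a uniform localized convergence inequality with an empirical penalty. It is effective with $d\kappa\log\kappa$ samples.

(2) Section 3 introduces the gradient-moment-penalized estimator and proves the upper bound in (3). It also shows that for convex losses, ERM has the rate $\sigma^2/(\mu n)$ from $d\kappa\log\kappa$ samples on.

(3) Section 4 gives matching lower bounds, including both logarithms in (3), and the exponential query lower bound.

Proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\vee$ for the maximum, $\log_+t=0\vee\log t$, and $\mathcal B(\theta,r)$ for a closed Euclidean ball.

## 2 Uniform localized convergence with an empirical penalty

### 2.1 The existing argument

By [18, Proposition 2], the empirical gradient increment at distance $r$ from $\theta^*$ has error of order $\beta r\sqrt{d/n}$. The population gradient there has norm at least $\mu r$. Comparing the two gives the threshold $d\kappa^2$.

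With fewer samples, the empirical gradient can vanish far from $\theta^*$. This requires cancellation among large per-sample gradients, and their size can be read from the data. We therefore bound the deviation by an empirical moment.

### 2.2 A one-sided inequality

Call $\{g_t\}_{t\in\mathcal T}$ a *regular family* if $\mathcal T\subseteq\mathcal B(0,2)\subset\mathbb R^{2d}$, each map $t\mapsto g_t(z)$ is continuous, and
$$\|g_t\|_{\psi_1}\le1,\qquad\|g_t-g_{t'}\|_{\psi_1}\le2\|t-t'\|.$$
For $M>0$, define the Huber-type function $h_M(x)=\min\{x^2/M,|x|\}$.

**Proposition 1 (penalized uniform convergence).** There is an absolute constant $C_1\ge 1$ such that the following holds for every regular family, every $a\in(0,1/8]$ and every $D\ge d$.

(a) Suppose that
$$n\ge C_1\frac Da\log\frac1a,\qquad\lambda\ge C_1D\log\Big(e+\frac D{a^2n}\Big),$$
and set $M=an/\lambda$. With probability at least $1-e^{-D}$,
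$$(\mathbb P-\mathbb P_n)g_t\le\mathbb P_nh_M(g_t)+a\qquad\text{for all }t\in\mathcal T.$$

(b) If $n\ge C_1D/a^2$, then with probability at least $1-e^{-D}$, $(\mathbb P-\mathbb P_n)g_t\le a$ for all $t\in\mathcal T$.

**Relation to existing localization approaches.** The proof follows the principle of [18], with concentrated functions $g_t+h_M(g_t)$ and measurement functional $\mathbb Ph_M(g_t)$. One-sided bounds and offset terms are familiar from [13, 11]. The choice of functional is what makes the inequality sharp. Its quadratic part produces the last logarithm in (3), and its linear part keeps the first term of (3) at a single logarithm.

## 3 Problem-dependent rates via gradient-moment penalization

### 3.1 The estimator

Let $W_\lambda=\{w\in[-1,1]^n:\|w\|^2\le\lambda\}$, and define
$$J_\lambda(\theta)=\|\mathbb P_n\nabla\ell(\theta;z)\|+\max_{w\in W_\lambda}\Big\|\frac1n\sum_{i=1}^nw_i\nabla\ell(\theta;z_i)\Big\|.$$

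**Strategy 1 (gradient-moment penalization).** For $\lambda\ge1$, return $\hat\theta_\lambda\in\arg\min_\Theta J_\lambda$.

The estimator seeks a point that stays nearly stationary when the sample is slightly reweighted. For $\lambda=1$, the penalty is exactly an empirical second moment:
$$J_1(\theta)=\|\mathbb P_n\nabla\ell(\theta;z)\|+\sqrt{\tfrac1n\big\|\mathbb P_n[\nabla\ell(\theta;z)\nabla\ell(\theta;z)^T]\big\|_{\rm op}}.$$
For scalar losses, variance penalization and its description through reweighting come from [12, 14]. A penalty on mini-batch gradient norms also arises as the implicit regularizer of stochastic gradient descent [17].

### 3.2 Main results

Fix $\delta\in(0,1)$ and a resolution $s_0\in(0,\beta\Delta]$. These enter only the analysis. For a sufficiently large absolute constant $C_0$, put
$$D=d+\log\frac{\log_2(2\beta\Delta/s_0)}\delta,\qquad H=C_0D\log_+\frac{C_0\kappa^2D}n.\tag{4}$$

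**Proposition 2 (control of the population gradient).** Let Assumptions 1–3 hold, and let $n\ge C_0D\kappa\log(e\kappa)$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $\lambda\ge1$,
$$\|\nabla F(\theta)\|\le s_0\vee8\sqrt{1\vee(H/\lambda)}\,\big(J_\lambda(\theta)+J_\lambda(\theta^*)\big).$$

**Theorem 1 (rate of the penalized estimator).** Under the conditions of Proposition 2, fix $\lambda\ge1$.

(a) With probability at least $0.9-\delta$,
$$\mathcal E(\hat\theta_\lambda)\le\frac{s_0^2}{2\mu}\vee C\Big(1+\frac H\lambda\Big)\frac{\sigma^2+\lambda\nu^2}{\mu n}.\tag{5}$$

(b) Suppose also that $\mathbb P\|\nabla\ell(\theta^*;z)\|^k\le\frac{k!}2\sigma^2G_*^{k-2}$ for all integers $k\ge2$. Then (5) holds with probability at least $1-2\delta$, with $\sigma^2$ replaced by
$$\sigma^2\log\frac e\delta+\frac{G_*^2}n\log^2\frac e\delta.$$

(c) If $J_\lambda$ is minimized only over a fixed finite $\alpha$-net contained in $\Theta$, then (a) holds with $\sigma^2$ replaced by $\sigma^2+n\beta^2\alpha^2$.

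**Remarks.** 1) For any $\lambda$ between $\sigma^2/\nu^2$ and $1+H$, the main term in (5) is at most
$$C\,\frac{\sigma^2+\nu^2H}{\mu n}.\tag{6}$$
Once $n\ge C_0\kappa^2D$, we have $H=0$ and recover the rate of [18].

2) The choice $\lambda=1$ uses no problem parameter and gives $C\sigma^2(1+H)/(\mu n)$. This is optimal when only the trace of $Q$ is constrained, as in [18]. At constant confidence, the same bound holds for the minimizer of
$$\|\mathbb P_n\nabla\ell(\theta;z)\|^2+\frac1n\mathbb P_n\|\nabla\ell(\theta;z)\|^2.$$
Indeed, this criterion dominates $J_1^2/2$ and has expectation at most $2\sigma^2/n$ at $\theta^*$, so Proposition 2 applies. For quadratic losses, even with indefinite sample Hessians, minimizing it is a convex least-squares problem.

### 3.3 Convex losses

If every sample loss is convex, no penalty is needed and the term $\nu^2H$ disappears.

**Theorem 2 (ERM for convex losses).** Let Assumptions 1–3 hold, and let $\ell(\cdot;z)$ be convex for every $z$. Suppose that
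$$n\ge C_0\big(d+\log(1/\delta)\big)\kappa\log(e\kappa).$$
Let $\xi>0$ be such that $\|\mathbb P_n\nabla\ell(\theta^*;z)\|\le\xi$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, every empirical risk minimizer satisfies $\mathcal E(\hat\theta_{\rm ERM})\le17\xi^2/\mu$.

At constant confidence one can take $\xi^2\asymp\sigma^2/n$. In particular, linear regression cannot force the threshold $d\kappa^2$.

## 4 Optimality and the cost of computation

### 4.1 Minimax lower bounds

Let $\mathcal P$ be the class of problems $(\ell,\mathbb P)$ that satisfy Assumptions 1–3 on $\Theta=\mathcal B(0,2R)$ with $\|\theta^*\|\le R$. Let $\mathcal P_{\rm sc}$ be the subclass in which $F$ is $\mu$-strongly convex. An estimator may be randomized, and it knows the loss, the sample and all parameters of the class. Throughout this section, $d\ge2$ and $\kappa\ge\kappa_0$ for an absolute constant $\kappa_0$.

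We say that a class *forces error $\varepsilon$* if every estimator has $\mathcal E(\hat\theta)\ge\varepsilon$, on some problem in the class, with probability at least $1-\sqrt2e^{-d}>3/4$.

**Theorem 3 (lower bounds for all estimators).**

(a) If $n\le cd\kappa\log\kappa$, then $\mathcal P_{\rm sc}$ forces error $c\mu R^2$, even when $\sigma=\nu=0$.

(b) If $n\le cd\kappa^2$, then $\mathcal P_{\rm sc}$ forces error $c\min\{\mu R^2,\ \nu^2d/(\mu n)\}$.

(c) For every $n$, the class $\mathcal P$ forces error
$$c\min\Big\{\mu R^2,\ \frac{\sigma^2+\nu^2d\log_+(c\kappa^2d/n)}{\mu n}\Big\}.$$

Let $n^*(\varepsilon)$ be the least $n$ for which some estimator has $\mathcal E(\hat\theta)\le\varepsilon$ with probability at least $3/4$ on every problem in $\mathcal P$.

**Corollary 1 (minimax sample complexity).** If $\exp(-e^d)\,\kappa\beta R^2\le\varepsilon<c\mu R^2$, then (3) holds with absolute constants. Its last term is read as zero when $\nu=0$.

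**Remarks.** 1) The lower restriction on $\varepsilon$ only serves to absorb the iterated logarithm in (4) into $d$. The lower bound in (3) does not need it.

2) Take $\nu=\sigma$ and $R$ large, but not doubly exponentially so. As $n$ grows from $cd\kappa^2$ to $Cd\kappa^2$, the minimax error falls by a factor of order $d$, even under strong convexity. So $d\kappa^2$ is the correct threshold for attaining the dimension-free rate, although learning starts much earlier.

### 4.2 A lower bound on the number of queries

A *black-box algorithm* sees the problem only through adaptively chosen queries $\theta\in\Theta$. Each query returns $\ell(\theta;z_i)$ and $\nabla\ell(\theta;z_i)$ for all $i\le n$.

**Theorem 4 (exponential query complexity).** Let $n\le cd\kappa^2$. Consider a randomized black-box algorithm that makes at most
$$e^d\,(c\kappa^2d/n)^{d/4}$$
queries. There is a problem in $\mathcal P_{\rm sc}$, with $Q=0$ and $\mathcal E(\theta)=\frac\mu2\|\theta-\theta^*\|^2$, on which its error is at least $c\mu R^2$ with probability at least $1-\sqrt2e^{-d}$.

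**Remarks.** 1) On any problem of this form, the one-query estimate $-\mathbb P_n\nabla\ell(0;z)/\mu$ has mean squared error at most $C\kappa^2dR^2/n$. Thus the number of queries needed jumps from one to $e^d$ within a constant-factor range of sample sizes.

2) When $\sigma=0$, Theorem 1(c) with $\lambda=1+H$ reaches any fixed multiple of $\mu R^2$ with $O(\kappa)^d$ queries. For $CD\kappa\log\kappa\le n\le d\kappa^{1.99}$ and large $\kappa$, the query complexity is therefore $\exp(\Theta(d\log\kappa))$.

3) For large $d$, exact ERM also fails on these problems (Appendix C.5).

### 4.3 Comparison with existing results

**Bounds from uniform convergence and stability.** The threshold $d\kappa^2$ also appears in the subsequent work of Li and Liu [10]. Zhu, Li, Yi and Liu [20] use stability to obtain a threshold of order $(\beta_{\rm unif}/\mu)^2$. They require every sample loss to be Lipschitz and $\beta_{\rm unif}$-smooth. Under Assumption 1, $\beta_{\rm unif}$ may be infinite.

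**Variance-reduced methods.** ROOT-SGD [9] and the recent method of Jiang and Pananjady [6] assume strong convexity and a mean-square Lipschitz constant $\zeta$ for the gradient noise. Their guarantees begin at a sample size of order at least $\zeta^2/\mu^2$, and [6] gives a corresponding lower bound in that second-moment model. Under Assumption 1, $\zeta^2$ can be of order $d\beta^2$, which again gives $d\kappa^2$. Theorem 1 goes below this value. Theorem 4 shows that no black-box method with subexponentially many queries can do so on the whole class.

**Convex losses.** Zhang, Yang and Jin [19] require $n\gtrsim(\beta_{\rm unif}/\mu)\,d\log n$ for non-negative convex losses. Theorem 2 replaces $\beta_{\rm unif}$ by $\beta$ and drops non-negativity. For least squares, one-sided bounds of this kind are known [16]. Non-negativity of the Bregman divergence is also exploited in [2].

**Lower-bound techniques.** Placing independent perturbations at exponentially many separated points follows Feldman [4]. The testing argument is the classical second-moment method [5]. Hiding a small region from an oracle goes back to [15], and Jin, Liu, Ge and Jordan [7] prove a statistical–computational gap for optimization under uniformly bounded function error. To our knowledge, neither the rate in the intermediate phase nor the gap between the two sample thresholds was known.

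## 5 Concluding remarks

The threshold for uniform localized convergence of gradients marks the point at which the dimension-free rate becomes attainable and black-box optimization becomes feasible. Penalizing gradient moments gives optimal problem-dependent rates below it, down to the point at which learning is impossible.

Two questions remain. Our lower bound for the last logarithm in (3) uses PL risks that need not be convex, and we do not know whether this logarithm is necessary under strong convexity. Also, Theorem 4 concerns black-box access, so it leaves room for efficient algorithms in structured non-convex models beyond quadratic losses.

## Appendix A: Proof of Proposition 1

We use Bernstein's inequality in the following form [1, Theorem 2.10]. If $\mathbb P|X|^k\le\frac{k!}2vB^{k-2}$ for all integers $k\ge2$, then with probability at least $1-e^{-y}$,
$$(\mathbb P-\mathbb P_n)X\le\sqrt{2vy/n}+By/n.\tag{7}$$
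For any $B>0$, the hypothesis holds with $v=\mathbb P[X^2e^{|X|/B}]$.

Put $L=\log(1/a)\ge2$ and $f_t=g_t+h_M(g_t)$. The function $h_M$ is 2-Lipschitz and non-decreasing in $|x|$. It satisfies
$$0\le h_M(x)\le|x|,\qquad h_M(4x)\le16h_M(x),\qquad x^2=(M\vee|x|)\,h_M(x).$$
In particular, $|f_t|\le2|g_t|$ and $|f_t-f_{t'}|\le3|g_t-g_{t'}|$. For $b\ge a$, let
$$\mathcal T_b=\{t\in\mathcal T:\mathbb Ph_M(g_t)\le2b\}.$$

**Part I: moments of localized increments.** Let $X=f_t$ or $X=f_t-f_{t'}$, where $t,t'\in\mathcal T_b$. Suppose that $\|X\|_{\psi_1}\le\eta\le12$, and take $B=\eta L$. Since $B\ge2\eta$,
$$X^2e^{|X|/B}\le C\eta^2e^{3|X|/(4\eta)},\tag{8}$$
so $v\le C\eta^2$.

For a second bound, split according to the size of $|X|$.

- On $\{|X|>4B\}$, the right side of (8) is at most $C\eta^2a\,e^{|X|/\eta}$. This event contributes at most $C\eta b$ to $v$.
- On $\{|X|\le4B\}$, we have $X^2e^{|X|/B}\le e^4(M+4B)h_M(X)$. Moreover $|X|\le4(|g_t|\vee|g_{t'}|)$, so $\mathbb Ph_M(X)\le64b$.

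Combining the two bounds gives
$$v\le C\min\{\eta^2,bM\}+Cb\eta L.\tag{9}$$

**Part II: chaining.** We use doubly exponential scales, as in generic chaining [3]. For $j\ge0$, choose an $\exp(-2^j)$-net inside $\mathcal T_b$ with at most $\exp(6d2^j)$ points. Let $\pi_j(t)$ be a nearest net point to $t$, and set $f_{\pi_{-1}(t)}=0$.

At level $j$ there are at most $\exp(9d2^j)$ increments $f_{\pi_j(t)}-f_{\pi_{j-1}(t)}$. Each has $\psi_1$-norm at most $\eta_j=12\exp(-2^{j-1})$.

Put $m=Db/a\ge d$, and apply (7) and (9) to every level-$j$ increment with $y=12\cdot2^jm$. The total failure probability is at most $\sum_{j\ge0}e^{-3\cdot2^jm}\le e^{-2m}$.

The series $\sum_j\sqrt{2^j\eta_j}$ and $\sum_j2^j\eta_j$ converge. Splitting at the first $j$ with $\eta_j\le\sqrt{bM}$ also gives
$$\sum_{j\ge0}2^{j/2}\min\{\eta_j,\sqrt{bM}\}\le C\sqrt{bM\log\big(e+1/(bM)\big)}.$$
By continuity the increments sum to $f_t$. Hence, with probability at least $1-e^{-2m}$,
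$$
\begin{aligned}
\sup_{t\in\mathcal T_b}(\mathbb P-\mathbb P_n)f_t
&\le C\left(\sqrt{\frac{bMm}n\log\Big(e+\frac1{bM}\Big)}+\sqrt{\frac{bLm}n}+\frac{Lm}n\right)\\
&\le Cb\left(\sqrt{\frac D\lambda\log\Big(e+\frac\lambda{a^2n}\Big)}+\sqrt{\frac{LD}{an}}+\frac{LD}{an}\right).
\end{aligned}
$$
The second line uses $M=an/\lambda$ and $b\ge a$. By hypothesis $LD/(an)\le1/C_1$ and $\lambda/D\ge C_1$, and
$$\frac D\lambda\log\Big(e+\frac\lambda{a^2n}\Big)\le\frac D\lambda\log\frac\lambda D+\frac D\lambda\log\Big(e+\frac D{a^2n}\Big)\le\frac{1+\log C_1}{C_1}.$$
For $C_1$ large enough, the supremum is therefore at most $b$.

**Part III: peeling.** Apply Part II with $b=2^ka$ for all $k\ge0$. The total failure probability is at most $\sum_ke^{-2^{k+1}D}\le e^{-D}$.

Given $t$, take the smallest such $b$ with $t\in\mathcal T_b$. Then $b\le a\vee\mathbb Ph_M(g_t)$, so
$$(\mathbb P-\mathbb P_n)\big(g_t+h_M(g_t)\big)\le a+\mathbb Ph_M(g_t).$$
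Cancelling $\mathbb Ph_M(g_t)$ proves (a).

For (b), chain the functions $g_t$ over all of $\mathcal T$, with $m=D$, $B=2\eta_j$ and $v\le C\eta_j^2$. This bounds the supremum by $C(\sqrt{D/n}+D/n)\le a$. $\square$

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 2

Set $a=1/(8\kappa)$. Consider $s=2^ks_0$ with $1\le k\le\lceil\log_2(\beta\Delta/s_0)\rceil$, and put $r=s/\mu$. For $\theta\in\Theta\cap\mathcal B(\theta^*,r)$ and a unit vector $u$, define
$$g_{\theta,u}(z)=\frac{\langle u,\nabla\ell(\theta;z)-\nabla\ell(\theta^*;z)\rangle}{\beta r}.$$
By Assumption 1, this is a regular family indexed by $((\theta-\theta^*)/r,u)$.

If $n\ge64C_1\kappa^2D$, apply Proposition 1(b). Otherwise, for $C_0$ large enough,
$$H\ge C_1D\log(e+64\kappa^2D/n),$$
and we apply Proposition 1(a) with $\lambda=H$ and $M=an/H$. By (4), the conclusion holds for all $k$ simultaneously with probability at least $1-\delta$.

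Suppose that $\|\nabla F(\theta)\|>s_0$. By (1), one of the levels satisfies $s/2<\|\nabla F(\theta)\|\le s$, and then $\|\theta-\theta^*\|\le r$. Take $u=\nabla F(\theta)/\|\nabla F(\theta)\|$ and $g=g_{\theta,u}$, so that $\mathbb Pg>4a$. We claim that
$$|\mathbb P_ng|+\max_{w\in W_H}\frac1n\sum_iw_ig(z_i)>a.\tag{10}$$

In case (b), this follows from $\mathbb P_ng>3a$. In case (a), let $A=\mathbb P_nh_M(g)$, so that $\mathbb P_ng+A>3a$. If $A\le a$, then (10) is immediate. If $A>a$, set
$$w_i=\operatorname{sign}(g(z_i))\min\{|g(z_i)|/M,1\}.$$
Then $\frac1n\sum_iw_ig(z_i)=A$ and $\|w\|^2\le nA/M=HA/a$. Hence $\sqrt{a/A}\,w\in W_H$, and the maximum in (10) is at least $\sqrt{aA}>a$.

The criterion $J_H$ is a seminorm of the array of sample gradients. Therefore (10) gives
$$J_H(\theta)+J_H(\theta^*)>\beta ra=s/8\ge\|\nabla F(\theta)\|/8.$$
Finally, $W_H\subseteq\sqrt{1\vee(H/\lambda)}\,W_\lambda$, so $J_H\le\sqrt{1\vee(H/\lambda)}\,J_\lambda$. $\square$

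### B.2 Proof of Theorem 1

We have $J_\lambda(\hat\theta_\lambda)\le J_\lambda(\theta^*)$. Proposition 2 and Assumption 3 then give, with probability at least $1-\delta$,
$$\mathcal E(\hat\theta_\lambda)\le\frac{s_0^2}{2\mu}\vee\frac{128}\mu\Big(1+\frac H\lambda\Big)J_\lambda(\theta^*)^2.\tag{11}$$
It remains to bound $J_\lambda(\theta^*)$. Write $X_i=\nabla\ell(\theta^*;z_i)$.

**Part (a).** For $|w|\le1$ and any $M>0$, we have $wx\le h_M(x)+Mw^2/4$. Hence
$$\max_{w\in W_\lambda}\Big\|\frac1n\sum_iw_iX_i\Big\|\le\sup_{\|u\|=1}\mathbb P_nh_M(\langle u,X\rangle)+\frac{M\lambda}{4n}.$$
Also $\mathbb Ph_M(\langle u,X\rangle)\le\nu^2/M$. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$\mathbb E\sup_{\|u\|=1}(\mathbb P_n-\mathbb P)h_M(\langle u,X\rangle)\le4\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|\le\frac{4\sigma}{\sqrt n}.$$
Optimizing over $M$ and adding $\mathbb E\|\mathbb P_nX\|\le\sigma/\sqrt n$, we obtain
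$$\mathbb EJ_\lambda(\theta^*)\le\frac{5\sigma+\sqrt\lambda\,\nu}{\sqrt n}.\tag{12}$$
Markov's inequality and (11) prove (a).

**Part (b).** Replacing $X_i$ by $X_i'$ changes $J_\lambda(\theta^*)$ by at most $\frac2n(\|X_i\|+\|X_i'\|)$. Its $i$th Doob martingale difference is thus bounded in absolute value by $\frac2n(\|X_i\|+\mathbb E\|X_i\|)$. The conditional $k$th absolute moment of this difference is at most
$$\frac{k!}2\cdot\frac{16\sigma^2}{n^2}\Big(\frac{4G_*}n\Big)^{k-2}.$$
The martingale form of Bernstein's inequality gives, with probability at least $1-\delta$,
$$J_\lambda(\theta^*)\le\mathbb EJ_\lambda(\theta^*)+\sqrt{\frac{32\sigma^2\log(1/\delta)}n}+\frac{4G_*\log(1/\delta)}n.$$
Combine this with (11) and (12).

**Part (c).** Fix a net point $\theta'$ within $\alpha$ of $\theta^*$, and let $Y=\nabla\ell(\theta';z)-\nabla\ell(\theta^*;z)$. Then
$$J_\lambda(\theta')\le J_\lambda(\theta^*)+2\sup_{\|u\|=1}\mathbb P_n|\langle u,Y\rangle|.$$
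By symmetrization and contraction, the supremum has expectation at most $\beta\alpha+2\sqrt{\mathbb E\|Y\|^2/n}$. This is at most $C\beta\alpha$, because $\mathbb E\|Y\|^2\le Cd\beta^2\alpha^2$ and $n\ge d$. Apply Proposition 2 to the minimizer over the net, and Markov's inequality to $J_\lambda(\theta')+J_\lambda(\theta^*)$. $\square$

### B.3 Proof of Theorem 2

Put $r=6\xi/\mu$ and
$$\Gamma_\theta(z)=\ell(\theta;z)-\ell(\theta^*;z)-\langle\nabla\ell(\theta^*;z),\theta-\theta^*\rangle\ge0.$$
For $\theta,\theta'\in\Theta\cap\mathcal B(\theta^*,r)$, integrating Assumption 1 along the segment between them gives
$$\|\Gamma_\theta-\Gamma_{\theta'}\|_{\psi_1}\le\beta r\|\theta-\theta'\|.$$
Since $\Gamma_{\theta^*}=0$, the functions $\Gamma_\theta/(\beta r^2)$ form a regular family indexed by $((\theta-\theta^*)/r,0)$.

Apply Proposition 1(a) with $a=1/(8\kappa)$, $D=d+\log(1/\delta)$ and any admissible $\lambda$. Since $h_M(x)\le x$ for $x\ge0$, with probability at least $1-\delta$,
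$$\mathcal E(\theta)=\mathbb P\Gamma_\theta\le2\mathbb P_n\Gamma_\theta+\frac{\mu r^2}8\qquad\text{on }\Theta\cap\mathcal B(\theta^*,r).$$

Suppose also that $\|\mathbb P_n\nabla\ell(\theta^*;z)\|\le\xi$. Let $S$ be the set of points of $\Theta$ whose empirical risk is at most that of $\theta^*$. On $S\cap\mathcal B(\theta^*,r)$ we have $\mathbb P_n\Gamma_\theta\le\xi r=\mu r^2/6$, and hence $\mathcal E(\theta)\le\frac{11}{24}\mu r^2$.

By Assumption 3, $S$ contains no point at distance exactly $r$ from $\theta^*$. As $S$ is convex and contains $\theta^*$, it lies inside the ball. Finally, $\frac{11}{24}\mu r^2\le17\xi^2/\mu$. $\square$

## Appendix C: Proofs for Section 4

### C.1 Preliminaries

**Scaling.** We build problems on all of $\mathbb R^d$ with $\mu=1$ and $\|\theta^*\|=1$, and with constant at most $\kappa$ in Assumption 1. For $0<r\le R$, the loss $\mu r^2\ell(\theta/r;z)$ then satisfies Assumptions 1 and 3 with constants $\beta$ and $\mu$. This scaling multiplies $Q$ by $\mu^2r^2$ and the error by $\mu r^2$.

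**Candidates.** Let $\gamma=10^{-4}$, $\eta_0=\gamma/(3e^2)$ and $0<\eta\le\eta_0$. In $\mathbb R^{d-1}$, choose a maximal $6\gamma$-separated subset of $\mathcal B(0,1/2)$, of size $N_1$. Choose also a maximal $3\eta$-separated subset of $\mathcal B(0,\gamma)$, of size $N_2$. Volume comparison and $d-1\ge d/2$ give
$$N_1\ge e^{3d},\qquad N_2\ge e^d(\eta_0/\eta)^{d/2}.\tag{13}$$

Form all sums of one point from each set, and lift them to the unit sphere by $v\mapsto(v,\sqrt{1-\|v\|^2})$. This yields $3\eta$-separated unit vectors $u_1,\dots,u_N$. They form $N_1$ clusters of $N_2$ points each, and different clusters are at least $4\gamma$ apart.

Problem $j$ will have minimizer $u_j$. An output *succeeds* on problem $j$ if it is within $\gamma$ of $u_j$. Otherwise its error is at least $\gamma^2/2$.

**Testing.** Let $L_1,\dots,L_m$ be likelihood ratios with respect to a reference law, with $\mathbb E_0L_i^2\le A$. Suppose that at most $k$ of the events $E_1,\dots,E_m$ can occur together. The Cauchy–Schwarz inequality gives
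$$\frac1m\sum_{i=1}^m\mathbb E_0[L_i\mathbf 1_{E_i}]\le\sqrt{Ak/m}.\tag{14}$$
Any internal randomness of the estimator is included in the reference space.

In every construction, a sample from problem $j$ contains a vector $x\sim N(u_j,\tau^2I)$, where $\tau^2=n/d$. Under the reference law, $x\sim N(0,\tau^2I)$. The $n$-sample likelihood ratios of these vectors satisfy
$$\mathbb E_0[L_j^xL_k^x]=\exp\big(n\langle u_j,u_k\rangle/\tau^2\big)\le e^d.\tag{15}$$

### C.2 A loss with one-dimensional noise at every candidate

**Part I: the population risks.** The function $\chi(v)=(1-\|v\|^2)_+^3$ is $C^2$, with
$$\chi(0)=1,\qquad\|\nabla\chi\|\le2,\qquad\|\nabla^2\chi\|_{\rm op}\le6.$$
Put $\rho=\eta^2/16$, and define
$$q_k(\theta)=\|\theta\|^2-4\rho\,\chi\Big(\frac{\theta-u_k}\eta\Big),\qquad\phi_k(\theta)=(\theta-u_k)\,\chi\Big(\frac{\theta-u_k}\rho\Big).$$
The function $q_k$ is convex, because its Hessian is at least $(2-3/2)I$. Also $q_k(u_k)=1-4\rho$.

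The map $\phi_k$ is supported in $\mathcal B(u_k,\rho)$, and $\|\phi_k\|\le\rho$. Its Jacobian has norm at most $3$ and equals $I$ at $u_k$. For every unit vector $u$, the Hessian of $\langle u,\phi_k\rangle$ has norm at most $10/\rho$.

Let $\omega$ be the convex $C^1$ function that vanishes on $(-\infty,1-4\rho]$, whose derivative rises linearly to $1$ on $[1-4\rho,1-2\rho]$ and equals $1$ thereafter. Thus $\omega(t)=t-1+3\rho$ for $t\ge1-2\rho$. For $K\ge4$, set
$$F_j(\theta)=\frac12\|\theta-u_j\|^2+K\omega(q_j(\theta))+\sum_{k\ne j}\langle u_j,\phi_k(\theta)\rangle.$$

**Lemma 1.** The function $F_j$ satisfies Assumption 3 on $\mathbb R^d$ with $\mu=1$ and $\theta^*=u_j$. If $K\ge5/\rho$, it is 1-strongly convex.

*Proof.* The first two terms form a 1-strongly convex function with minimum value $0$ at $u_j$. Outside the balls $\mathcal B(u_k,\rho)$, $k\ne j$, this function agrees with $F_j$, and so does its gradient. Assumption 3 therefore holds there.

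On one of these balls, $q_j(\theta)=\|\theta\|^2\in[1-2\rho,1+3\rho]$, so
$$F_j(\theta)=\tfrac12\|\theta-u_j\|^2+K(\|\theta\|^2-1+3\rho)+\langle u_j,\phi_k(\theta)\rangle.$$
The middle term lies in $[K\rho,6K\rho]$. Consequently,
$$\tfrac12\|\theta-u_j\|^2\le F_j(\theta)\le3+6K\rho\le K,\qquad\|\nabla F_j(\theta)\|\ge(2K+1)(1-\rho)-4\ge K.$$
Since $K\le K^2/2$, Assumption 3 holds on the ball.

The Hessian on the ball is at least $(2K+1-10/\rho)I$. If $K\ge5/\rho$, then $F_j$ has a Lipschitz gradient and a Hessian at least $I$ almost everywhere, so it is 1-strongly convex. $\square$

**Part II: the loss.** Define
$$F_0(\theta)=\tfrac12\|\theta\|^2+\tfrac12+K\omega(\|\theta\|^2),\qquad\Phi(\theta)=\theta-\sum_k\phi_k(\theta),$$
$$V_k(\theta)=K\omega(q_k(\theta))-K\omega(\|\theta\|^2)-\langle u_k,\phi_k(\theta)\rangle.$$
For $x\in\mathbb R^d$ and $y\in\mathbb R^N$, let
$$\ell(\theta;x,y)=F_0(\theta)-\langle x,\Phi(\theta)\rangle+\sum_ky_kV_k(\theta).$$
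This loss does not depend on $j$. If $\mathbb Ex=u_j$ and $\mathbb Ey$ is the $j$th coordinate vector $e_j$, its population risk is $F_j$.

The Jacobian of $\Phi$ vanishes at every candidate, and $\nabla F_0(u_j)=-\nabla V_j(u_j)=(2K+1)u_j$. Hence
$$\nabla\ell(u_j;x,y)=(2K+1)(1-y_j)\,u_j.\tag{16}$$

The maps $\nabla F_0$ and $\nabla V_k$, and the Jacobian of $\Phi$, are $CK/\rho$-Lipschitz. Here we use that $\omega''\le1/(2\rho)$ and that $\omega''$ vanishes on $[1,\infty)$. The functions $V_k$ are supported in the disjoint balls $\mathcal B(u_k,\eta)$, so at most two of them contribute to any gradient increment. Thus Assumption 1 holds with constant
$$\frac{CK}\rho\Big(1+\tau+\max_k\|y_k\|_{\psi_1}\Big).\tag{17}$$

**Part III: two noise laws.** Assume $n\ge d$. In problem $j$, draw $y$ independently of $x$ in one of two ways.

- *Rare noise.* Let $p=d/n$, and toss a coin with probability $p$ of heads. The outcome is recorded in the sample. On tails, set every $y_k=1$. On heads, set $y_j=1$ and draw the other coordinates independently and uniformly from $\{1,1-2/p\}$. Under the reference law, all coordinates are drawn in this way on heads.
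- *Gaussian noise.* Let $y\sim N(e_j,s^2I)$, where $s^2=n/\log N_2\le\tau^2$. Under the reference law, $y\sim N(0,s^2I)$.

In both cases $\mathbb Ey=e_j$. For rare noise, the one-sample likelihood ratio is $1$ on tails and $2\cdot\mathbf 1\{y_j=1\}$ on heads.

For $j\ne k$, the $n$-sample ratios satisfy $\mathbb E_0[L_j^yL_k^y]=1$ under either law. For $j=k$, this expectation is $(1+p)^n\le e^d\le N_2$ for rare noise, and $e^{n/s^2}=N_2$ for Gaussian noise.

Together with (15), this shows that the average of $L_j^xL_j^y$ over one cluster has second moment at most $2e^d$. Apply (14) to the $N_1$ cluster averages, with the disjoint events that the output is within $\gamma$ of the respective cluster. The probability of success, averaged over $j$, is at most
$$\sqrt{2e^d/N_1}\le\sqrt2\,e^{-d}.\tag{18}$$

### C.3 Proof of Theorem 3

In view of (18), it remains to make (17) at most $\kappa$ and to choose the scale $r$. We take $c$ sufficiently small and then $\kappa_0$ sufficiently large.

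**Part (a).** An estimator can discard samples, so we may assume $d\le n\le cd\kappa\log\kappa$. Take $\eta=\eta_0$ and $K=5/\rho$, which are absolute constants, and use rare noise. By Lemma 1 the risks are strongly convex, and by (16) we have $Q=0$.

We have $\tau\le\sqrt c\,\kappa$. Since $t/\log(1+t)$ is increasing, for $\kappa\ge\kappa_0$,
$$\|y_k\|_{\psi_1}\le\frac1{\log2}+\frac2{p\log(1+1/p)}\le2+4c\kappa.$$
Thus (17) is at most $\kappa$. Taking $r=R$ proves (a).

Part (a) implies (b) and (c) when $n<d$, so assume $n\ge d$ from now on.

**Part (b).** Keep $\eta=\eta_0$ and $K=5/\rho$, and use Gaussian noise. Then (17) is at most $C\tau\le C\sqrt c\,\kappa\le\kappa$. By (16), $Q$ has rank one and eigenvalue $(2K+1)^2s^2$. Assumption 2 holds after scaling by
$$r=\min\Big\{R,\ \frac\nu{(2K+1)\mu s}\Big\}.$$
The forced error is $\gamma^2\mu r^2/2$. Up to an absolute constant, this equals
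$$\min\Big\{\mu R^2,\ \frac{\nu^2\log N_2}{\mu n}\Big\}.\tag{19}$$
Since $\log N_2\ge d$, this proves (b).

**Part (c).** If $n\le c\kappa^2d$, use Gaussian noise with
$$K=4,\qquad\eta=\eta_0\Big(\frac n{c\kappa^2d}\Big)^{1/4}.$$
Then (17) is at most $C\tau/\eta^2\le C\sqrt c\,\kappa\le\kappa$. The bound (19) still applies, and (13) gives $\log N_2\ge\frac d8\log(c\kappa^2d/n)$. This yields the term involving $\nu^2$.

For the term involving $\sigma^2$, use the loss $\frac12\|\theta\|^2-\langle x,\theta\rangle$, with no $y$. The bound (18) again follows from (14) and (15). Here $Q=(n/d)I$. Scaling by $r=\min\{R,\sigma/(\mu\sqrt n)\}$ gives $\operatorname{tr}Q\le\sigma^2$ and $\|Q\|_{\rm op}\le\sigma^2/d\le\nu^2$. The forced error is of order $\min\{\mu R^2,\sigma^2/(\mu n)\}$. The larger of the two lower bounds proves (c). $\square$

### C.4 Proof of Corollary 1

In Theorem 1(a), take $\delta=0.1$, $\Delta=4R$ and $s_0=\sqrt{\mu\varepsilon}$. The lower restriction on $\varepsilon$ gives $D\le Cd$. If $\nu=0$, then $\sigma=0$, and the claim follows from Theorems 1(a) and 3(a).

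Otherwise put $t=\kappa^2\mu\varepsilon/\nu^2$. The last term of (3) is $n_1=d\kappa^2\log(1+t)/t$. We use the elementary bounds
$$\sqrt{1+t}\le\frac t{\log(1+t)}\le1+t.$$

*Upper bound.* Let $n$ be at least $A$ times the right side of (3), for a large absolute constant $A$. Then $C_0\kappa^2D/n\le1+t$, so $H\le Cd\log(1+t)$. With $\lambda=\sigma^2/\nu^2$, the bound (6) is at most $C\varepsilon/A\le\varepsilon$. Also $s_0^2/(2\mu)=\varepsilon/2$.

*Lower bound.* The first two terms of (3) are necessary by Theorem 3(a) and (c). Suppose that $n\le\alpha n_1$ with $\alpha<c/2$. Then $c\kappa^2d/n\ge\sqrt{1+t}$, and so
$$c\,\frac{\nu^2d\log_+(c\kappa^2d/n)}{\mu n}\ge\frac{c\,\varepsilon n_1}{2n}>\varepsilon.$$
By Theorem 3(c), the third term is necessary as well. $\square$

### C.5 Proof of Theorem 4

Use the candidates of Appendix C.1 with $\eta=\eta_0\sqrt{n/(c\kappa^2d)}$. By (13), the algorithm makes at most $N_2$ queries. In problem $j$, let $x\sim N(u_j,\tau^2I)$ and
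$$\ell_j(\theta;x)=\frac12\|\theta\|^2-\langle x,\theta\rangle+\langle x-u_j,\theta-u_j\rangle\,\chi\Big(\frac{\theta-u_j}\eta\Big).$$
The population risk is $\frac12\|\theta-u_j\|^2-\frac12$, and $\nabla\ell_j(u_j;x)=0$ for every $x$. Assumption 1 holds with constant
$$C(1+\tau/\eta)=C(1+\sqrt c\,\kappa/\eta_0)\le\kappa.$$

Consider a comparison run of the algorithm, with the same $x_1,\dots,x_n$ and the same internal randomness, on the losses $\frac12\|\theta\|^2-\langle x_i,\theta\rangle$. Let $E_j$ be the event that this run queries a point of $\mathcal B(u_j,\eta)$ or outputs a point of $\mathcal B(u_j,\gamma)$. Outside $E_j$, the true run on problem $j$ receives the same answers as the comparison run, and therefore fails.

Each query lies in at most one of the balls $\mathcal B(u_j,\eta)$. The output is within $\gamma$ of at most $N_2$ candidates. Hence at most $2N_2$ of the events $E_j$ occur together. By (14) and (15), the probability of success, averaged over $j$, is at most
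$$\sqrt{\frac{e^d\cdot2N_2}{N_1N_2}}\le\sqrt2\,e^{-d}.$$
Scaling with $r=R$ completes the proof. $\square$

Finally, we justify Remark 3 after Theorem 4. Let $\bar x$ be the sample mean. As $d\to\infty$, we have $\|\bar x-u_j\|\to1$ and $\|\bar x\|\to\sqrt2<2$ in probability. Up to an additive constant, the empirical risk equals $\frac12\|\theta-\bar x\|^2$ outside $\mathcal B(u_j,\eta)$. Inside that ball it differs from this function by at most $\eta\|\bar x-u_j\|$. With probability tending to one, $\bar x$ is therefore the unique empirical risk minimizer, and its error is close to $1/2$.
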